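# Sharp First-Order Rates for Quadratics with Bounded On-Site Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard instances behind the deterministic lower bounds for higher-order smooth nonconvex optimization consist of a convex quadratic and a sum of univariate potentials. Carmon et al. placed the potentials on the sites of a path and obtained the exponents $12/7$ and $8/5$. Zhou applied them to block averages and reached the optimal exponents $7/4$ and $5/3$. We ask whether this change was necessary. For potentials of bounded total oscillation, we show that the first-order complexity of finding an $\epsilon$-stationary point is governed by the *spectral dimension* $D$ of the quadratic at the sites. For smoothness order $p\in\{2,3\}$ and $0\le D\le2$, it is $\widetilde\Theta(\epsilon^{-2+1/(q+1)})$, where $q=\frac{p+1}{p-1}-\frac D2$. Thus $12/7$ and $8/5$ are the true exponents on a path, and the planar grid has exponents $5/3$ and $3/2$. For $p\ge4$ and $D=0$ the exponent is $\frac32+\frac1{2p}$, so acceleration does not saturate at $5/3$ in this class. The upper bounds come from a new deflation method that uses only function values and gradients.

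## 1 Introduction

An $\epsilon$-stationary point of $f$ is a point with $\|\nabla f(x)\|\le\epsilon$. Accelerated first-order methods find one in $\widetilde O(\epsilon^{-7/4})$ queries when the gradient and Hessian are Lipschitz, and in $\widetilde O(\epsilon^{-5/3})$ queries when the third derivative is Lipschitz too [3, 10]. Zhou [21] proved that both exponents are optimal, and that $5/3$ remains optimal at every higher order of smoothness. The earlier lower bounds of Carmon et al. [4] had exponents $12/7$ and $8/5$.

Both lower bounds use functions of the form
$$
f(x)=\tfrac12x^\top Ax-b^\top x+g(x),\qquad g(x)=\sum_{i}V_i(\langle a_i,x\rangle),\tag{1}
$$
with $A\succeq0$ and orthonormal *sites* $a_i$. This is also the form of a discretized Allen–Cahn energy and of least squares with a separable penalty. In [4], $A$ is essentially a path Laplacian and the sites are its vertices. In [21], each site is a normalized readout, an average over a long stretch of a path. It is tempting to regard $12/7$ and $8/5$ as artifacts of the earlier construction, but no algorithm or lower bound has settled this.

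> *Was the readout necessary? How does the complexity of (1) depend on the position of the sites relative to the quadratic?*

**Table 1.** Exponent of $1/\epsilon$ in the dimension-free deterministic first-order complexity, up to logarithms. Each entry has matching upper and lower bounds. In the bold entries our method is polynomially faster than the general rate.

| Class | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| All smooth functions [3, 21] | $7/4$ | $5/3$ | $5/3$ |
| Bounded potentials, $D=0$ (any sites) | $7/4$ | $5/3$ | $\mathbf{3/2+1/(2p)}$ |
| Bounded potentials, $D=1$ (path) | $\mathbf{12/7}$ | $\mathbf{8/5}$ | open |
| Bounded potentials, $D=2$ (planar grid) | $\mathbf{5/3}$ | $\mathbf{3/2}$ | open |

We answer the question for potentials of bounded total oscillation. The relevant parameter is the spectral mass that a site puts on the small eigenvalues of $A$. A vertex of a $D$-dimensional grid puts mass about $\lambda^{D/2}$ below $\lambda$. A block readout puts constant mass at the bottom of the spectrum, which corresponds to $D=0$. Our contributions are the following.

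- We give a deterministic first-order method that attains the rates in Table 1, and the intermediate rates for all real $D\in[0,2]$ when $p\le3$. It is not told $A$, the sites or the potentials. For $p\le3$, any $D>0$ allows a polynomial improvement over the general rate, so within this class the exponents of [21] require $D=0$.
- We prove matching lower bounds. For $D=1$ and $D=2$ they already hold for a grid Laplacian with a mass term and sigmoid potentials on the vertices.

**Notation.** We write $\Pi_S$ for the orthogonal projection onto $S$, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{osc}V=\sup V-\inf V$. For $P\succ0$, let $\langle u,v\rangle_P=u^\top Pv$, with norm $\|\cdot\|_P$. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on the parameters $p,D,L,\Delta$ of Definition 3.1. Throughout, $\epsilon$ is small enough in terms of these parameters.

## 2 Related Work

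**Lower bounds.** The closest works are [4] and [21]. Our hard instance is a variant of their chains, and it takes the averaged readout from [21]. The exponents $7/4$ and $5/3$ have since been extended to randomized methods [19, 20, 22]. The exponent $\frac32+\frac1{2p}$ appears in [22] as a lower bound for the general class, where it is not tight for $p\ge4$.

**Faster methods under additional structure.** Lazy-Hessian and quasi-Newton methods improve on $\epsilon^{-7/4}$ at the price of a dependence on the dimension or on a sparsity pattern [1, 5, 7, 13]. Liu et al. [12] exploit spectral decay of the whole Hessian. These bounds do not improve the dimension-free rate for (1), where $A$ may be dense and may have arbitrarily many large eigenvalues.

**Borrowed techniques.** Our inner loop combines the accelerated proximal extragradient step [14] with the "convex until proven guilty" test [3]. Its Hessian model uses a symmetrized adjoint Broyden update [17], and charging model errors to Hessian drift follows [7]. Retaining difficult directions across linear solves is the idea of Krylov subspace recycling [15]. We count these directions by a trace argument in the style of Birman and Schwinger [2, 18].

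## 3 Preliminaries

**Function classes.** Fix an integer $p\ge2$ and reals $D\ge0$, $L\ge13$ and $\Delta>0$. The bound on $L$ only makes room for grid Laplacians. Put
$$
m=\frac{p+1}{p-1},\qquad q=m-\frac D2,\qquad \bar p=\min\{p,3\}.
$$

**Definition 3.1.** The class $\mathcal Q_{p,D}$ consists of the functions (1), in any finite dimension, that satisfy $f(0)-\inf f\le\Delta$ and the following conditions.

1. $0\preceq A\preceq LI$, and the $a_i$ are orthonormal.
2. $V_i\in C^\infty(\mathbb R)$, $\|V_i^{(p+1)}\|_\infty\le L$, and $\sum_i\operatorname{osc}V_i\le\Delta$.
3. $\nu_i(\lambda):=\|\mathbf 1_{[0,\lambda]}(A)\,a_i\|^2\le(L\lambda)^{D/2}$ for all $i$ and all $\lambda>0$.

Condition 3 is vacuous when $D=0$. Some bound on the size of the potentials is needed to give it meaning, because otherwise $\frac12\sum_i\langle a_i,x\rangle^2$ could be moved freely between $g$ and the quadratic.

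**Oracle complexity.** A query at $x$ returns $f(x)$ and $\nabla f(x)$. Methods start at $0$ and know $p,D,L,\Delta,\epsilon$. Let $T_\epsilon(\mathcal F)$ be the least worst-case number of queries with which a deterministic method reaches an $\epsilon$-stationary point of every $f\in\mathcal F$.

A method is *zero-respecting* if the support of each query lies in the union of the supports of the earlier gradients. We use Proposition 1 of [4]: if $\mathcal F$ is closed under the maps $f\mapsto f(U^\top\cdot)$ with $U^\top U=I$, then a lower bound for zero-respecting methods on $\mathcal F$ is also a lower bound on $T_\epsilon(\mathcal F)$. The class $\mathcal Q_{p,D}$ has this closure property.

**Proposition 3.2 (Basic estimates).** *Let $f\in\mathcal Q_{p,D}$.*

*(a) There are $w_i\ge0$ with $\sum_iw_i^m\le C$ and $|V_i''|\le w_i$. Also $|V_i'''|\le C$, and $|V_i'''|^2\le Cw_i$ if $p\ge3$.*

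*(b) $\|\nabla g\|\le C$, and $\|D^jf\|_{\rm op}\le C$ for $2\le j\le p+1$.*

*(c) One query gives a product $Av$ to any prescribed relative accuracy. For $P=A+\gamma I$ with $0<\gamma\le1$, a vector $\hat h$ with $\|\hat h-P^{-1}r\|_P\le\eta\|P^{-1}r\|_P$ can be computed with $O(\gamma^{-1/2}\log(2/\eta))$ queries.*

*Proof.* Let $E_i=\operatorname{osc}V_i$. The Landau–Kolmogorov inequality [8] gives $\|V_i^{(j)}\|_\infty\le CE_i^{1-j/(p+1)}$ for $1\le j\le p+1$. Part (a) follows with $w_i=CE_i^{1/m}$. Part (b) follows from orthonormality and $\sum_iE_i^{2p/(p+1)}\le C$.

For (c), note that $\|t^{-1}(\nabla f(tv)-\nabla f(0))-Av\|\le C/t$. Chebyshev iteration solves the system with the stated number of products. It is a linear recurrence with fixed coefficients, so taking $t$ large makes the accumulated error negligible. ∎

We write $W=\sum_iw_ia_ia_i^\top$, and $W_{>s}$ for the same sum restricted to $w_i>s$.

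## 4 Deflation Method and Hard Instance

**Where the general rate is spent.** An accelerated method working at curvature scale $\gamma$ spends about $\gamma^{-1/2}$ queries to gain $\epsilon^2/\gamma$ in function value. A smaller $\gamma$ is therefore better, until the nonlinearity spoils the steps. For general functions this happens at $\gamma\asymp\epsilon^{(\bar p-1)/\bar p}$. Two observations let us go further.

- **Few directions are obstructed.** At scale $\gamma$, the potentials can spoil only about $\gamma^{-q}$ independent directions. We collect these in a subspace $S$.
- **Obstructed directions are cheap to revisit.** The Hessian varies slowly in nuclear norm, apart from a part of small operator norm. A quasi-Newton model therefore keeps the search within $S$ fast.

**The method.** Let $\xi=\epsilon/8$, $\eta=\epsilon^4$ and $P=A+\gamma I$. For a large constant $C_1$, the parameters satisfy
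$$
\epsilon\le\gamma\le\tfrac12,\qquad \Gamma=C_1\sigma^{\bar p-1},\qquad\Gamma\sigma=\xi/4,\qquad \max\{\Gamma,C_1\sigma\}\le\Lambda\le C.\tag{2}
$$
The state is a point $x$, a subspace $S$, and a symmetric operator $B$ on $S$. Initially $x=0$ and $S=\{0\}$. A round has up to three steps.

1. **Subspace search.** Run the procedure of Lemma 4.1 on $x+S$. If it finds descent, replace $x$ by the point found and end the round. Otherwise it returns a point $x_1$.
2. **Full step.** Let $r=\Pi_{S^\perp}\nabla f(x_1)$, and stop if $r=0$. Compute $\hat h$ by Proposition 3.2(c), and set
$$
\varrho=\langle r,\hat h\rangle^{1/2},\qquad\varrho_0=4\xi/\sqrt\gamma,\qquad h=\min\{1,\varrho_0/\varrho\}\,\hat h .
$$
If $\|\nabla f(x_1-h)\|\le\epsilon$, stop. If $f(x_1-h)\le f(x_1)-\xi^2/\gamma$, replace $x$ by $x_1-h$ and end the round.
3. **Enlargement.** Keep $x$, add one vector to $S$, and extend $B$ by zero. For $p\le3$ the vector is $h$. For $p\ge4$ it is computed from $h$ as in Appendix A.4.

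**Lemma 4.1 (Subspace search).** *The procedure in Appendix A.1 returns one of the following:*

- *descent, meaning a point within $31\sigma$ of $x$ whose value is at most $f(x)-\Gamma\sigma^2/2$;*
- *a point $x_1$ within $\sigma$ of $x$ with $f(x_1)\le f(x)$ and $\|\Pi_S\nabla f(x_1)\|\le\xi$.*

*It uses $O(\sqrt{\Lambda/\Gamma}\log(1/\epsilon))$ queries, plus $O(1)$ for each correction that it makes to $B$.*

*Proof.* See Appendix A.1.

**Lemma 4.2 (Number of corrections).** *Let $\kappa=\Lambda^{-3/2}$ if $p=2$, and $\kappa=\Lambda^{-1/2}$ if $p\ge3$. While $x$ has traveled a total distance at most $\mathcal P$ and $\dim S\le k$, there are at most $C(\kappa\mathcal P+k)/\Lambda$ corrections.*

*Proof.* See Appendix A.2.

**Lemma 4.3 (Failure of a full step).** *In Step 2 we have $\|h\|\le5\xi/\gamma$, and $|\langle h,s\rangle_P|\le2\eta\|h\|_P\|s\|_P$ for all $s\in S$. Put $\beta=\frac14\sqrt\gamma\|h\|_P$. If the round reaches Step 3, then*
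$$
\begin{cases}\|\nabla g(x_1-h)-\nabla g(x_1)\|>\beta&\text{if }\varrho\le\varrho_0,\\ g(x_1-h)-g(x_1)+\langle\nabla g(x_1),h\rangle>\beta\|h\|/2&\text{if }\varrho>\varrho_0.\end{cases}\tag{3}
$$

*Proof.* See Appendix A.3.

**Lemma 4.4 (Number of enlargements).** *Suppose that $p\le3$ and $D\le2$, or that $p\ge4$ and $D=0$. If $\gamma^{-q}\log(1/\gamma)=o(\epsilon^{-2})$, then there are $O(\gamma^{-q}\log(1/\gamma))$ enlargements. Each uses $O(\gamma^{-1/2}\log(1/\epsilon))$ queries.*

*Proof.* See Appendix A.4.

**The hard instance.** The lower bound comes from a front that must travel along a single path.

**Definition 4.5 (Front chain).** Let $M\ge3$ be odd, $N\ge1$, $\mu=M^{-2}$ and $n=(2N+1)M$. Let $H=\mu I+\mathsf P_n$, where $\mathsf P_n$ is the Laplacian of the path on $n$ vertices. For $0\le s\le N$, put $I_s=\{2sM+1,\dots,(2s+1)M\}$.

Split $I_1,\dots,I_N$ into cells $J$ of a common size $\ell\in\{1,M\}$, and let $\bar z_J$ be the average of $z$ on $J$. Fix a smooth nonincreasing function $\psi$, locally constant outside $[1/200,2]$, with $\psi'\le-20$ on $[1/100,3/2]$. Define
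$$
\Phi(z)=\tfrac12z^\top Hz-20\mu\langle\mathbf 1_{I_0},z\rangle+\mu\ell\sum_J\psi(\bar z_J).
$$

**Lemma 4.6 (Gradient certificate).** *If $z$ vanishes on $I_N$, then $\|\nabla\Phi(z)\|>M^{-3/2}/100$. The first $NM$ queries of a zero-respecting method on $\Phi$ vanish on $I_N$.*

*Proof.* See Appendix A.5.

## 5 Main Results

**Theorem 5.1 (Complexity with bounded potentials).** *Suppose that $p\in\{2,3\}$ and $0\le D\le2$, or that $p\ge4$ and $D=0$. Then*
$$
c\,\epsilon^{-\vartheta}\le T_\epsilon(\mathcal Q_{p,D})\le C\,\epsilon^{-\vartheta}\log^2(1/\epsilon),\qquad
\vartheta=2-\frac1{q+1}=\begin{cases}2-\frac2{8-D},&p=2,\\[2pt] 2-\frac2{6-D},&p=3,\\[2pt] \frac32+\frac1{2p},&p\ge4.\end{cases}
$$
*The lower bound $c\,\epsilon^{-2+1/(q+1)}$ holds for all $p\ge2$ and $D\ge0$ with $q>0$. For $D\in\{1,2\}$ it holds on rotations of functions in which $A$ is a $D$-dimensional grid Laplacian plus a multiple of $I$, and the sites are vertices.*

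**Remark 5.2 (Origin of the exponents).** In dimension $D$, the Lieb–Thirring inequality [11] bounds the $q$-th moment of the negative eigenvalues of a Schrödinger operator by the $(q+D/2)$-th moment of its potential. Here $q+D/2=m$, and the $m$-th moment is what bounded oscillation controls. The exponents $7/4$, $12/7$, $5/3$ and $8/5$ correspond to $q=3$, $5/2$, $2$ and $3/2$.

**Remark 5.3 (The earlier instances).** The upper bound uses condition 2 only through Proposition 3.2. It uses condition 3 only through the Green function estimate (8), which is preserved when $A$ increases. The potential $\Upsilon_1$ of [4, 21] is a quadratic plus a function with bounded derivatives. Once that quadratic is moved into $A$ and $b$, the method therefore also covers the instances built from $\Upsilon_1$, with $D=1$ for [4] and $D=0$ for [21].

**Remark 5.4 (Saturation needs large potentials).** For $p\ge4$, the instance of [21] uses $\Upsilon_r$ with $r\asymp\epsilon^{-1/3}$. Each of its roughly $\epsilon^{-4/3}$ potentials then oscillates by a constant on its quartic core. Theorem 5.1 shows that unbounded total oscillation is necessary: without it, each further derivative improves the exponent.

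**Condition 5.5 (Parameter choice).** Set $\gamma=\epsilon^{2/(q+1)}$ and $\Lambda=C_1\gamma/\Gamma$, where $\sigma$ and $\Gamma$ are determined by the two equalities in (2).

**Lemma 5.6 (Cost of the method).** *For $(p,D)$ as in the first sentence of Theorem 5.1, Condition 5.5 implies (2). The method then finds an $\epsilon$-stationary point in $O(\sqrt\gamma\,\epsilon^{-2}\log^2(1/\epsilon))$ queries.*

*Proof.* See Appendix B.1.

**Lemma 5.7 (Scaled front chain).** *If $q>0$, some $f\in\mathcal Q_{p,D}$ requires $c\,\epsilon^{-2+1/(q+1)}$ queries from every zero-respecting method. For $D\in\{1,2\}$, it can be taken to be a rotation of a grid function as in Theorem 5.1.*

*Proof.* See Appendix B.2.

*Proof of Theorem 5.1.* Since $\sqrt\gamma\,\epsilon^{-2}=\epsilon^{-\vartheta}$, Lemma 5.6 gives the upper bound. Lemma 5.7 and Proposition 1 of [4] give the lower bound. ∎

## 6 Conclusion

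For a convex quadratic with bounded potentials, the exponents of Carmon et al. and of Zhou are both exact. They belong to spectral dimensions one and zero, and the planar grid is easier than either.

Our bounds concern deterministic methods that are not told the sites, and we have not optimized their dependence on $L$ and $\Delta$. The matching upper bound remains open for $D>2$, and for $D>0$ when $p\ge4$. On the three-dimensional grid, our lower bound formula suggests the exponents $8/5$ for $p=2$ and $4/3$ for $p=3$.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Put $F(y)=f(y)+\Gamma\|y-x\|^2$ and $\delta=\Gamma\sigma^2/2$. All points below lie in $x+S$, and all gradients are projected onto $S$. Call a pair $(y,u)$ *bad* if
$$
F(u)<F(y)+\langle\nabla F(y),u-y\rangle+\tfrac\Gamma2\|u-y\|^2 .
$$

**A bad pair gives descent.** Let $(y,u)$ be bad, with $\|y-u\|\le5\sigma$, $\|u-x\|\le\sigma$ and $f(u)\le f(x)$. Put $e=(y-u)/\|y-u\|$ and $\varphi(t)=f(u+te)$. By Taylor's theorem, $\varphi''(t_0)<-\Gamma$ for some $t_0\in[0,5\sigma]$.

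Let $Q(t)=\varphi(0)+\alpha_1t+\alpha_2t^2+\alpha_3t^3$ be the Taylor polynomial of $\varphi$ of degree $\bar p$. For large $C_1$, we have $Q''(t_0)\le-\Gamma/2$, and $|\varphi(t)-Q(t)|\le\Gamma t^2/8$ for $|t|\le30\sigma$. With $R=15\sigma$, the first inequality gives $\alpha_2\le-\Gamma/4+|\alpha_3|R$.

Since $|\alpha_1+\alpha_3R^2|+|\alpha_1+4\alpha_3R^2|\ge3|\alpha_3|R^2$, some $t\in\{R,2R\}$ has $|\alpha_1+\alpha_3t^2|\ge|\alpha_3|Rt$. For one choice of sign,
$$
Q(\pm t)-\varphi(0)\le(\alpha_2-|\alpha_3|R)\,t^2\le-\Gamma t^2/4 .
$$
Hence one of the four points $u\pm Re$, $u\pm2Re$ has value at most $f(x)-\delta$. It lies within $31\sigma$ of $x$.

**Model step.** Given $z$ with $\|z-x\|\le\sigma$, let $h$ minimize
$$
\langle\nabla F(z),h\rangle+\tfrac12h^\top(B+(2\Gamma+\Lambda)I)h\quad\text{over }h\in S,\ \|h\|\le3\sigma .
$$
Then $\nabla F(z)+(B+2\Gamma I)h=-\lambda h$ for some $\lambda\ge\Lambda$, and $\lambda=\Lambda$ if $\|h\|<3\sigma$. Query $z+h$ and test whether
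$$
\|\nabla f(z+h)-\nabla f(z)-Bh\|\le\Lambda\|h\|/4.\tag{4}
$$
If the test fails, correct $B$ as in A.2 and repeat the step. Once it holds, $\zeta=\nabla F(z+h)$ satisfies
$$
\|\zeta+\lambda h\|\le\lambda\|h\|/4.\tag{5}
$$

**Iteration.** Let $\theta=\sqrt{\Gamma/(4\Lambda)}\le1/2$ and $y_0=v_0=x$. For $t=0,\dots,T-1$, take a model step from $z=(y_t+\theta v_t)/(1+\theta)$, and set $y_{t+1}=z+h$ and $\zeta_{t+1}=\zeta$. Return descent if $f(y_{t+1})\le f(x)-\delta$, or if $(y_{t+1},x)$ or $(y_{t+1},y_t)$ is bad. Otherwise set
$$
v_{t+1}=(1-\theta)v_t+\theta y_{t+1}-\theta\zeta_{t+1}/\Gamma .
$$

We show by induction that $\|y_t-x\|\le\sigma$, $\|v_t-x\|\le\sigma$ and $f(y_t)\le f(x)$. These bounds also ensure that every tested pair meets the hypotheses of the first paragraph.

Suppose iteration $t$ does not return. If $\|h\|=3\sigma$, then (5) gives
$$
\langle\zeta,x-y_{t+1}\rangle\ge\lambda\|h\|\left(\tfrac34\|h\|-\tfrac54\sigma\right)>0.
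$$
As $(y_{t+1},x)$ is not bad, $F(y_{t+1})\le F(x)$. Since $\|y_{t+1}-x\|\ge2\sigma$, this means $f(y_{t+1})\le f(x)-4\Gamma\sigma^2$, a contradiction. Thus $\lambda=\Lambda$, and squaring (5) gives $\langle\zeta,h\rangle\le-\|\zeta\|^2/(2\Lambda)$.

Let $\Psi_t(u)=F(y_t)-F(u)+\frac\Gamma2\|v_t-u\|^2$. If $(y_{t+1},u)$ is not bad, expanding the square and using convexity of $\|\cdot\|^2$ gives
$$
\begin{aligned}\tfrac\Gamma2\|v_{t+1}-u\|^2\le{}&(1-\theta)\tfrac\Gamma2\|v_t-u\|^2+\theta\,[F(u)-F(y_{t+1})]\\&+\theta(1-\theta)\langle\zeta,y_{t+1}-v_t\rangle+\frac{\|\zeta\|^2}{8\Lambda}.\end{aligned}
$$
Also $F(y_{t+1})-F(y_t)\le\langle\zeta,y_{t+1}-y_t\rangle$, and $y_{t+1}-y_t+\theta(y_{t+1}-v_t)=(1+\theta)h$. Therefore
$$
\Psi_{t+1}(u)\le(1-\theta)\Psi_t(u)+(1-\theta^2)\langle\zeta,h\rangle+\frac{\|\zeta\|^2}{8\Lambda}\le(1-\theta)\Psi_t(u)-\frac{\|\zeta_{t+1}\|^2}{4\Lambda}.\tag{6}
$$
Take $u=x$, for which $\Psi_0(x)=0$. We obtain
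$$
\Gamma\|y_{t+1}-x\|^2+\tfrac\Gamma2\|v_{t+1}-x\|^2\le f(x)-f(y_{t+1})<\delta,
$$
which closes the induction.

**Termination.** After $T$ iterations, return descent if some pair $(y_t,y_T)$ is bad. Otherwise (6) applies with $u=y_T$. Since $\Psi_T(y_T)\ge0$ and $\Psi_0(y_T)\le\delta$, it gives $\|\zeta_T\|^2\le4\Lambda\delta e^{-\theta T}$. Choose $T=O(\theta^{-1}\log(1/\epsilon))$ so that $\|\zeta_T\|\le\xi/2$. Then $x_1=y_T$ satisfies $\|\Pi_S\nabla f(x_1)\|\le\xi/2+2\Gamma\sigma=\xi$. ∎

### A.2 Proof of Lemma 4.2

**Lemma A.1 (Nuclear norm decrease).** *Let $X$ be a matrix, $\|u\|\le1$, $y\ne0$ and $\|y-Xu\|\le\|y\|/4$. With $v=y/\|y\|$,*
$$
\|(I-vv^\top)X\|_*\le\|X\|_*-\|y\|/5 .
$$

*Proof.* Take a singular value decomposition $X=U_1\Sigma U_2^\top$. The factorization $(I-vv^\top)X=[(I-vv^\top)U_1\Sigma^{1/2}][\Sigma^{1/2}U_2^\top]$ and the inequality $\|YZ\|_*\le\frac12(\|Y\|_F^2+\|Z\|_F^2)$ give
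$$
\|(I-vv^\top)X\|_*\le\|X\|_*-\tfrac12\|\Sigma^{1/2}U_1^\top v\|^2.
$$
By Cauchy–Schwarz, $(v^\top Xu)^2\le\|\Sigma^{1/2}U_1^\top v\|^2\,\|Xu\|$. Finally, $v^\top Xu\ge\frac34\|y\|$ and $\|Xu\|\le\frac54\|y\|$, so the decrease is at least $\frac9{40}\|y\|$. ∎

Define
$$
G_>(x)=\sum_{w_i>\Lambda/200}V_i''(\langle a_i,x\rangle)\,a_ia_i^\top,\qquad E=\Pi_S(A+G_>(x))\Pi_S-B.
$$
For large $C_1$, the Hessian of $f$ differs from $A+G_>(x)$ by at most $\Lambda/100$ in operator norm throughout the ball of radius $4\sigma$ about $x$.

Suppose that (4) fails. Put $u=h/\|h\|$ and $y=\Pi_S(\nabla f(z+h)-\nabla f(z))/\|h\|-Bu$. Then $\|y\|>\Lambda/4$ and $\|y-Eu\|\le\Lambda/100$. With $v=y/\|y\|$, compute
$$
y'=\Pi_S(\nabla f(x+\sigma v)-\nabla f(x))/\sigma-Bv,
$$
so that $\|y'-Ev\|\le\Lambda/100$. The correction is
$$
B\leftarrow B+\tfrac12(vy'^\top+y'v^\top).
$$
The new $E$ is the symmetric part of $(I-vv^\top)E$, up to an error of nuclear norm at most $\Lambda/100$. By Lemma A.1, $\|E\|_*$ falls by at least $\Lambda/20-\Lambda/100=\Lambda/25$.

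Initially $E=0$. An enlargement changes $E$ by a matrix of rank at most two and bounded norm, so it raises $\|E\|_*$ by at most $C$. Moving $x$ by a vector $s$ raises $\|E\|_*$ by at most
$$
\sum_{w_i>\Lambda/200}\|V_i'''\|_\infty|\langle a_i,s\rangle|\le\|s\|\Big(\sum_{w_i>\Lambda/200}\|V_i'''\|_\infty^2\Big)^{1/2}\le C\kappa\|s\| .
$$
For $p=2$, the last step holds because $\sum w_i^3\le C$ leaves only $C\Lambda^{-3}$ terms. For $p\ge3$, it holds because $\sum w_i^2\le C$ gives $\sum_{w_i>\Lambda/200}w_i\le C/\Lambda$. Since $\|E\|_*\ge0$, the lemma follows. ∎

### A.3 Proof of Lemma 4.3

Let $h^*=P^{-1}r$. Then $\varrho^2=\langle h^*,\hat h\rangle_P\ge(1-\eta)\|h^*\|_P^2$. Hence $\|h^*\|_P$ and $\|\hat h\|_P$ are at most $1.01\varrho$, and
$$
\sqrt\gamma\|h\|\le\|h\|_P\le1.01\varrho_0.\tag{7}
$$
This bounds $\|h\|$. For $s\in S$ we have $\langle h^*,s\rangle_P=\langle r,s\rangle=0$, which gives the near-orthogonality.

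Suppose $\varrho\le\varrho_0$ and the first inequality in (3) fails. Then $h=\hat h$, and
$$
\nabla f(x_1-h)=\Pi_S\nabla f(x_1)+P(h^*-h)+\gamma h+[\nabla g(x_1-h)-\nabla g(x_1)].
$$
The four terms have norms at most $\xi$, $\xi$, $4.04\xi$ and $1.01\xi$. Their sum is below $8\xi=\epsilon$, so the method stops in Step 2.

Suppose $\varrho>\varrho_0$ and the second inequality fails. Then $\langle r,h\rangle=\varrho_0\varrho\ge\varrho_0^2$, and (7) gives
$$
f(x_1-h)-f(x_1)\le-\varrho_0^2+\xi\|h\|+\tfrac12h^\top Ah+\tfrac12\beta\|h\|\le(-1+0.26+0.64)\varrho_0^2 .
$$
This is below $-\xi^2/\gamma$, so the round ends in Step 2. ∎

### A.4 Proof of Lemma 4.4

It suffices to bound every number $k\le\epsilon^{-2}$ of initial enlargements, because the resulting bound is $o(\epsilon^{-2})$.

**The case $p\le3$.** The sites are orthonormal and $|V_i''|\le w_i$, so either inequality in (3) implies $\|Wh\|>\beta$. The sites with $w_i\le\gamma/8$ contribute at most $\gamma\|h\|/8\le\beta/2$. Hence
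$$
\|W_{>\gamma/8}h\|^2\ge\gamma\|h\|_P^2/64 .
$$

Let $h_1,\dots,h_k$ be the added vectors, and let $u_j=P^{1/2}h_j/\|h_j\|_P$. By Lemma 4.3, their Gram matrix has norm at most $1+2\eta k\le2$, so $\sum_ju_ju_j^\top\preceq2I$. It follows that
$$
\frac{k\gamma}{64}\le\sum_j\|W_{>\gamma/8}P^{-1/2}u_j\|^2\le2\sum_{w_i>\gamma/8}w_i^2\,\langle a_i,P^{-1}a_i\rangle .
$$
For $D\le2$, condition 3 and $\nu_i\le1$ give
$$
\langle a_i,P^{-1}a_i\rangle=\int_0^\infty\frac{\nu_i(t)}{(t+\gamma)^2}\,dt\le C\gamma^{D/2-1}\log(1/\gamma).\tag{8}
$$
Since $m\ge2$, we have $\sum_{w_i>\gamma/8}w_i^2\le C\gamma^{2-m}$. Thus $k\le C\gamma^{D/2-m}\log(1/\gamma)$.

**The case $p\ge4$.** Now $m<2$, and we use a nuclear norm in place of the trace. We maintain an auxiliary subspace $U$ with an orthonormal basis. For each basis vector $v$, the space $S$ contains the approximation of $P^{-1}v$ given by Proposition 3.2(c).

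Lemma 4.3 then gives $|\langle h,v\rangle|=|\langle h,P^{-1}v\rangle_P|\le5\eta\|h\|_P/\sqrt\gamma$. Since $\dim U\le\epsilon^{-2}$ and $\gamma\ge\epsilon$,
$$
\|\Pi_Uh\|\le20\epsilon^2\beta.\tag{9}
$$

We first locate a point $x'$ on the segment from $x_1$ to $x_1-h$ with $\|\nabla^2g(x')h\|\ge0.4\beta$. After computing $Ah$, one query evaluates both
$$
\chi(t)=g(x_1-th)-g(x_1)+t\langle\nabla g(x_1),h\rangle\quad\text{and}\quad\nabla g(x_1-th)-\nabla g(x_1).
$$
The errors can be made as small as we wish, and the constants below leave room for them.

If $\varrho>\varrho_0$, bisect $[0,1]$, keeping the half with the larger increment of $\chi$. The difference quotient stays above $\beta\|h\|/2$ by (3). Since $|\chi''|\le C\|h\|^2$ and $\beta\ge\gamma\|h\|/4$, after $O(\log(1/\gamma))$ steps we find $t$ with $\chi'(t)\ge0.45\beta\|h\|$. Therefore
$$
\|\nabla g(x_1-th)-\nabla g(x_1)\|\ge0.45\beta .
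$$
If $\varrho\le\varrho_0$, this already holds with $t=1$. Next bisect $[0,t]$, keeping the half on which the increment of $\nabla g$ has the larger norm. The Hessian is Lipschitz and $\|h\|\le1$, so another $O(\log(1/\gamma))$ steps produce $x'$.

Write $G=\nabla^2g(x')$. A finite difference of $\nabla f$ and a product with $A$ give any product with $G$ to any accuracy. We can thus compute a unit vector $y_1$ with $\langle y_1,Gh\rangle\ge\beta/3$. By (9), $\langle\Pi_{U^\perp}h,Gy_1\rangle\ge\beta/4$, so $\|\Pi_{U^\perp}Gy_1\|\ge\gamma/16$.

Compute $y\in U^\perp$ within $\gamma/400$ of $\Pi_{U^\perp}Gy_1$. Add $v=y/\|y\|$ to $U$, and add the approximation of $P^{-1}v$ to $S$. This completes the enlargement within the stated cost.

To count enlargements, let $X=\Pi_{U^\perp}W_{>\gamma/100}$. Since $|V_i''|\le w_i$, there is $u$ with $\|u\|\le1$ and $\|Gy_1-W_{>\gamma/100}u\|\le\gamma/100$. Hence $\|y-Xu\|\le\gamma/80$, while $\|y\|\ge\gamma/20$. By Lemma A.1, each enlargement lowers $\|X\|_*$ by at least $\gamma/100$. Initially $\|X\|_*=\sum_{w_i>\gamma/100}w_i\le C\gamma^{1-m}$. Thus $k\le C\gamma^{-m}=C\gamma^{-q}$. ∎

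### A.5 Proof of Lemma 4.6

Write $\nabla\Phi(z)=Hz-\mu\phi$. Here $\phi=20$ on $I_0$, $\phi=-\psi'(\bar z_J)\ge0$ on each cell $J$, and $\phi=0$ elsewhere. Suppose $\|\nabla\Phi(z)\|\le M^{-3/2}/100$, and put $y=H^{-1}\nabla\Phi(z)$.

We have $\|y\|\le M^2\|\nabla\Phi(z)\|$ and $y^\top\mathsf P_ny\le M^2\|\nabla\Phi(z)\|^2$. Compare $y_j$ with the smallest entry in absolute value on an interval of $M$ vertices containing $j$. This gives
$$
|y_j|\le M^{-1/2}\|y\|+M^{1/2}(y^\top\mathsf P_ny)^{1/2}\le1/50 .
$$
The vector $\tilde z=z-y$ solves $H\tilde z=\mu\phi\ge0$. At a negative minimum we would have $(H\tilde z)_j<0$, so $\tilde z\ge0$. We need two consequences.

*(i) For all $i$ and $j$, $\tilde z_j\ge e^{-|i-j|/M}\tilde z_i$.* Let $\varsigma\in(0,1)$ solve $\varsigma+\varsigma^{-1}=2+\mu$, so that $\varsigma\ge e^{-1/M}$. The vector $\varphi_j=\tilde z_i\varsigma^{|i-j|}$ satisfies $(H\varphi)_j\le0$ for $j\ne i$, including at the ends of the path. Also $\varphi_i=\tilde z_i$. Hence $\tilde z-\varphi$ has no negative minimum.

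*(ii) If $\phi\ge20$ on $I_s$, then $\max_{I_s}\tilde z\ge1$.* Otherwise $\mathsf P_n\tilde z\ge19\mu$ on $I_s$. Comparison with the parabola that vanishes at the ends of $I_s$ bounds the middle entry below by $\frac{19}2\mu\left(\frac{M-1}2\right)^2\ge\frac{19}{18}$, a contradiction.

By (ii), $\max_{I_0}\tilde z\ge1$. Suppose $\max_{I_{s-1}}\tilde z\ge1$ but $\max_{I_s}\tilde z<1$. By (i), $\tilde z\ge e^{-3}$ on $I_s$, so $z\in[1/100,3/2]$ there. Then $\phi\ge20$ on $I_s$, contradicting (ii). By induction $\max_{I_N}\tilde z\ge1$, so $z$ does not vanish on $I_N$.

For the second claim, divide the path into consecutive layers. Each $I_s$ is one layer, and every other vertex is its own layer. The matrix $H$ is tridiagonal and $\psi'(0)=0$. So if $z$ is supported in the first $j$ layers, then $\nabla\Phi(z)$ is supported in the first $j+1$. The interval $I_N$ is layer $N(M+1)+1$. ∎

## B Proofs for Section 5

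### B.1 Proof of Lemma 5.6

We have $\Gamma\asymp\epsilon^{(\bar p-1)/\bar p}$ and $\gamma^{-q}=\gamma\epsilon^{-2}$. Since $q\le m$, we have $\gamma\le\epsilon^{(p-1)/p}\le C\Gamma$. If $p=2$, then $q\ge2$ and $\gamma\ge\epsilon^{2/3}$. If $p\ge3$, then $q\ge1$ and $\gamma\ge\epsilon$. In both cases $\Gamma^2=o(\gamma)$. These facts give (2) and the hypothesis of Lemma 4.4.

**Rounds.** A round that ends in Step 1 lowers $f$ by $\xi^2/(32\Gamma)$, so there are $O(\Gamma\epsilon^{-2})$ of them. A round that ends in Step 2 lowers $f$ by $\xi^2/\gamma$, so there are $O(\gamma\epsilon^{-2})$ of them. By Lemma 4.4, $O(\gamma\epsilon^{-2}\log(1/\epsilon))$ rounds reach Step 3.

**Cost apart from corrections.** Step 1 runs $O(\Gamma\epsilon^{-2}\log(1/\epsilon))$ times, at cost $O(\sqrt\gamma\,\Gamma^{-1}\log(1/\epsilon))$ each. Steps 2 and 3 run $O(\gamma\epsilon^{-2}\log(1/\epsilon))$ times, at cost $O(\gamma^{-1/2}\log(1/\epsilon))$ each. Both totals are $O(\sqrt\gamma\,\epsilon^{-2}\log^2(1/\epsilon))$.

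**Corrections.** By Lemmas 4.1 and 4.3, each move of $x$ has length at most $C/\epsilon$ times the decrease that it achieves. Hence $\mathcal P\le C/\epsilon$, and Lemma 4.2 bounds the number of corrections by
$$
\frac{C\kappa}{\epsilon\Lambda}+C\Gamma\epsilon^{-2}\log(1/\epsilon).
$$
The second term is within the claimed bound because $\Gamma\le\sqrt\gamma$. The first term has order $\gamma^{-5/2}\epsilon^{1/4}$ if $p=2$, and $\gamma^{-3/2}$ if $p\ge3$. It is $O(\sqrt\gamma\,\epsilon^{-2})$ because $\gamma\ge\epsilon^{3/4}$ in the first case and $\gamma\ge\epsilon$ in the second.

The method therefore stops within the stated number of queries. It stops only at an $\epsilon$-stationary point. ∎

### B.2 Proof of Lemma 5.7

Let $M$ be the least odd integer above $C_2\epsilon^{-1/(q+1)}$, and let $N=\lfloor c_2(\epsilon M)^{-2}\rfloor$. Here $C_2$ is large and $c_2$ is small. Since $q>0$, we have $N\to\infty$ as $\epsilon\to0$.

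We take $R$ parallel copies of the path, coupled by a matrix $\mathsf Q\succeq0$ that annihilates $\omega=\mathbf 1/\sqrt R\in\mathbb R^R$. There are two versions.

- **Any $D$.** Take $\ell=M$, $R=\lceil M^D\rceil$ and $\mathsf Q=I-\omega\omega^\top$.
- **Grid, $D\in\{1,2\}$.** Take $\ell=1$, $R=M^{D-1}$ and $\mathsf Q=\mathsf P_R$.

Put $\rho=100\epsilon M^{3/2}$ and $\tau=\rho\sqrt{\ell/R}\asymp\epsilon M^{2-D/2}$. Define $f$ by (1), with
$$
A=H\otimes I+I\otimes\mathsf Q,\qquad b=20\mu\rho\,\mathbf 1_{I_0}\otimes\omega,
$$
$$
a_{J,j}=\ell^{-1/2}\,\mathbf 1_J\otimes e_j,\qquad V_{J,j}(t)=\mu\tau^2\psi(t/\tau).
$$

**Hardness.** Direct substitution gives
$$
\nabla f(\rho z\otimes\omega)=\rho\,\nabla\Phi(z)\otimes\omega .
$$
Write the second tensor factor in an orthonormal basis that begins with $\omega$. In these coordinates, zero-respecting queries all have the form $\rho z\otimes\omega$, where the points $z$ are zero-respecting for $\Phi$. By Lemma 4.6, the first $NM$ of them have gradient norm above $\epsilon$. Finally, $NM\asymp\epsilon^{-2}/M\asymp\epsilon^{-2+1/(q+1)}$.

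**Conditions 1 and 2.** The sites are orthonormal and $\mu I\preceq A\preceq9I$. Since $q+1=2+\frac2{p-1}-\frac D2$,
$$
\|V_{J,j}^{(p+1)}\|_\infty\le C\mu\tau^{1-p}\le C(\epsilon M^{q+1})^{1-p}\le L
$$
for large $C_2$. There are $NMR/\ell$ sites, so the total oscillation is $NM\mu\rho^2\operatorname{osc}\psi\le CN\epsilon^2M^2$. The initial gap is at most this amount plus $\|b\|^2/(2\mu)\le C\epsilon^2M^2$. Both are at most $\Delta$ for small $c_2$.

**Condition 3.** We have $\nu_i(\lambda)=0$ for $\lambda<\mu$, and the condition is trivial for $\lambda\ge1$. Let $\mu\le\lambda<1$.

In the first version, only the $\omega$-component of a site contributes. Hence $\nu_i(\lambda)\le1/R\le\lambda^{D/2}$.

In the grid version, each factor is a path with $k\ge M$ vertices. Its eigenvalues are $4\sin^2(\pi j/2k)\ge4j^2/k^2$ for $0\le j<k$, so at most $1+k\sqrt\lambda/2\le\frac32k\sqrt\lambda$ of them are at most $\lambda$. Its unit eigenvectors have squared entries at most $2/k$. Taking the product over the $D$ factors gives $\nu_i(\lambda)\le(9\lambda)^{D/2}$. ∎
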